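# Robust sequencing on a single machine with release dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to fix one priority order for weighted jobs on a preemptive single machine whose speed varies unpredictably. The objective is the total weighted completion time. If all jobs are released together, the best possible ratios against a clairvoyant optimum are known to be 4 for deterministic and $e$ for randomized orders. We extend this theorem to arbitrary release dates. For $k$ distinct release dates we compute in polynomial time a sequence with ratio $(1+o(1))\,k/\ln k$ and a random sequence with expected ratio $(4+o(1))\,k/\ln^2 k$, as $k\to\infty$. Both bounds are optimal, including their leading constants. For $k=1$ the algorithm reduces to the known one.

If all weights are equal, the optimal ratio is $\Theta(\log k)$, with or without randomization. The best previous lower bound for $n$ jobs with release dates was $\Omega(\log n/\log\log n)$. Our deterministic bounds replace it by the tight values $(1+o(1))\,n/\ln n$ for arbitrary weights and $\Theta(\log n)$ for equal weights.

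## 1 Introduction

A user of a shared machine can often set the priorities of her jobs, but cannot predict how much processing they will receive, or when. She therefore wants one order that is good for every behavior of the machine. Marchetti-Spaccamela, Megow, Skutella, and Stougie [6] proved that such an order exists if all jobs are available from the start. In this paper we drop that assumption and determine what it costs.

Formally, an instance is a set $J$ of $n$ jobs with processing times $p_j>0$, weights $w_j>0$, and release dates $r_j\ge0$. We write $k$ for the number of distinct release dates. The machine is described by a continuous, non-decreasing, unbounded *capacity function* $f$, where $f(t)$ is the amount of processing available up to time $t$. A sequence $\pi$ of the jobs is chosen with knowledge of the instance but not of $f$. At every moment the machine works on the first job of $\pi$ that is released and incomplete, and preemption is free. This is the model of Epstein et al. [3]. We call $\pi$ *$c$-robust* if, for every $f$, its value $\sum_j w_jC_j$ is at most $c$ times that of an optimal preemptive schedule for $f$. For a random sequence we take the expected value, and $f$ does not depend on the random choices. The *price of robustness* of a class of instances is the smallest $c$ achievable on all of them.

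The main theorem of [6] gives a 4-robust sequence and an $e$-robust random sequence for $k=1$. Neither constant can be lowered [3], so we strengthen the theorem by extending it to every $k$. Our main result is that the price of robustness with $k$ release dates is

$$(1+o(1))\,\frac{k}{\ln k}\quad\text{for deterministic sequences,}\qquad (4+o(1))\,\frac{k}{\ln^2k}\quad\text{for random sequences.}$$

Here and below, $o(1)$ depends on $k$ only and vanishes as $k\to\infty$. Thus randomization gains a factor of order $\log k$, and not just a constant. The upper bounds come from one algorithm, presented in Section 2. With other parameters it is $4k$-robust, or $ek$-robust when randomized, which for $k=1$ is the result of [6]. It runs in polynomial time at the expense of a factor $1+\varepsilon$.

From [6] we take the comparison of remaining weights, the construction of the sequence backwards from knapsack solutions with geometrically growing budgets, and the random offset of these budgets. The last two are instances of the *doubling* method [2]. Release dates cause two new difficulties. If late jobs have low priority, many of them may never be started. If they have high priority, they may interrupt many almost finished jobs. We handle the first difficulty by letting the budgets shrink slowly with the release date, and the second by ordering the knapsack solutions along a binary tree.

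Section 3 contains the matching lower bounds. They hold regardless of running time, and even for a unit speed machine that only suffers breakdowns. The deterministic instance has $n=k$ jobs, so the deterministic price of robustness for $n$ jobs is $(1+o(1))\,n/\ln n$. The randomized instance has about $k^3$ jobs, and we claim tightness for it only in terms of $k$.

The closest earlier work is that of Epstein et al. [3]. For release dates they prove a lower bound of $\Omega(\log n/\log\log n)$, which holds even for equal weights, and a constant upper bound when weights are proportional to processing times. We know of no earlier nontrivial upper bound for arbitrary or for equal weights. Megow and Mestre [7] study instance-dependent guarantees without release dates, and Megow and Verschae [8] give an approximation scheme for that setting when $f$ is known. Recent work on speed-robust scheduling [1] concerns a different model, in which jobs are grouped for parallel machines.

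Finally, in Section 4 we close the gap for equal weights up to a constant factor. We compute a $(4\lceil\log_2k\rceil+2)$-robust sequence in time $O(n\log n)$. This is complemented by a lower bound of $\log_2(k+1)-1$ in Section 3, which holds for random sequences as well.

## 2 A robust sequencing algorithm for release dates

Let $t_1<\dots<t_k$ be the release dates and $t_{k+1}:=\infty$. The *index* $d(j)$ of job $j$ is defined by $r_j=t_{d(j)}$. Let $J_{\ge s}:=\{j: d(j)\ge s\}$. For a job set $A$, we write $p(A)$ and $w(A)$ for its total processing time and weight. A job is *behind* $j$ if it comes after $j$ in $\pi$, and $B_j$ denotes the set of these jobs.

We first remove real time from the problem. A *scenario* is a vector $x\in\mathbb R_{\ge0}^k$. It describes $k$ *periods*. In period $i$ the jobs of index $i$ are released, and then $x_i$ units of capacity are spent on the released jobs in the order $\pi$. Capacity is lost if no released job is incomplete. Let $U(\pi,x)$ be the set of jobs that are incomplete after period $k$. A set $S\subseteq J$ is *admissible* for $x$ if

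$$p(J_{\ge s}\setminus S)\le x_s+\dots+x_k\qquad\text{for all } s. \tag{1}$$

Let $W^*(x)$ be the minimum weight of an admissible set. The following lemma extends Lemma 1 of [6].

**Lemma 1.** *A deterministic or random sequence $\pi$ is $c$-robust if and only if $\mathbb E[w(U(\pi,x))]\le c\,W^*(x)$ for every scenario $x$.*

*Proof.* For the "if" part, fix $f$ and a time $T$. Let $x_i$ be the capacity available in $[t_i,t_{i+1})\cap[0,T]$. Under $\pi$, the jobs with $C_j>T$ are those in $U(\pi,x)$. In any feasible schedule, the jobs with $C_j>T$ form an admissible set. The value of a schedule is $\int_0^\infty w(\{j:C_j>T\})\,dT$, so the claim follows by integration.

For the converse, fix $x$ and an admissible set $S$ of weight $W^*(x)$. If we process only $J\setminus S$, without unnecessary idling, then all these jobs complete. Indeed, let $s$ be the last period that starts with no work left from earlier periods. If work remained at the end, no capacity would have been lost from period $s$ on, contradicting (1).

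Now let the machine supply $x_i$ in $[t_i,t_{i+1})$ for $i<k$, and $x_k$ directly after $t_k$. It then stops for $M$ time units and afterwards runs at unit speed. The expected value of $\pi$ is at least $M\,\mathbb E[w(U(\pi,x))]$. The optimum is at most $M\,W^*(x)$ plus a term independent of $M$. Let $M\to\infty$. □

Next we adapt the standard busy period argument for fixed priorities. A job is *untouched* if it receives no processing in the scenario. Let $N$ be the set of untouched jobs.

**Lemma 2.** *Fix $\pi$, $x$, and an admissible set $S$. For each $j\in U(\pi,x)$ there is an index $s_j\le d(j)$ such that*

*(a) $B_j\cap J_{\ge s_j}\subseteq N$,*

*(b) $p(N\cap J_{\ge s_j})\le p(S\cap J_{\ge s_j})$,*

*(c) $p(B_j\cap J_{\ge s_j})<p(S\cap J_{\ge s_j})$.*

*Proof.* Let $H:=J\setminus B_j$. Let $s=s_j$ be the largest index $s\le d(j)$ such that all jobs of $H$ with index below $s$ are complete when period $s$ starts. The index 1 has this property.

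Every period $i\ge s$ ends with a released incomplete job of $H$. For $i<d(j)$ this follows from the maximality of $s$, and for $i\ge d(j)$ the job $j$ is one. Hence all capacity of periods $s,\dots,k$ is spent on $H\cap J_{\ge s}$, which proves (a).

The work finally left on $J_{\ge s}$ is therefore $p(J_{\ge s})-\sum_{i\ge s}x_i$. By (1), this is at most $p(S\cap J_{\ge s})$. It includes all of $N\cap J_{\ge s}$, which gives (b). It also includes all of $B_j\cap J_{\ge s}$ and a positive part of $j$, which gives (c). □

In particular, $U(\pi,x)$ is empty if $S$ is.

Our algorithm has parameters $b=2^h$, $K>1$, $\gamma\ge1$, $\lambda\ge1$, and an offset $Y\in[0,1)$. Let $m:=\lceil k/b\rceil$ and $D:=\gamma^m$. Add indices without jobs at the end, and cut the indices into $m$ consecutive *blocks* of length $b$. Repeated halving of a block yields its *dyadic* intervals. Those of length at least 2 are called *nodes*, so each block has $b-1$ nodes.

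Blocks and nodes together are called *slots*. A block and its longest node count as different slots. Each slot $z$ has a job set $J(z)$ and a multiplier $\mu_z$:

- If $z$ is a block, $J(z)$ consists of the jobs with index in $z$, and $\mu_z:=\lambda$.
- If $z$ is a node of the $i$-th block, $J(z)$ consists of the jobs with index in the *right half* of $z$, and $\mu_z:=\gamma^{-i}$.

We order the slots as follows. The blocks come first, in any order. The nodes follow by increasing left endpoint, with ties broken in favor of the longer node.

**Observation 1.** *(a) For each $s$, the set $J_{\ge s}$ is a disjoint union of sets $J(z)$, where each $z$ is a block or a node containing $s$.*

*(b) If $u\le z$ are nodes, then either $u\supseteq z$ or $u$ lies entirely to the left of $z$.*

For (a), take the blocks contained in $[s,\infty)$. If $s$ is not the first index of its block, also take the maximal dyadic intervals in the part of that block from $s$ on. Each of them is the right half of a node containing $s$. Part (b) holds because dyadic intervals are nested or disjoint.

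**Algorithm R:**

1. For each $\ell\in\mathbb Z$ and each slot $z$, let $A(\ell,z)$ be a subset of $J(z)$ of maximum processing time among those of weight at most $\mu_zK^{\ell+Y}$.
2. Label each job $j$ with the lexicographically smallest pair $(\ell,z)$ such that $j\in A(\ell,z)$.
3. Output the jobs in non-increasing order of their labels.

The labels are well defined, since $A(\ell,z)$ is empty for small $\ell$ and equals $J(z)$ for large $\ell$. In the deterministic version we set $Y=0$ and $\rho:=K/(K-1)$. In the randomized version $Y$ is uniform on $[0,1)$ and $\rho:=1/\ln K$.

For $\alpha\ge0$, let $\Phi(\alpha)$ be the sum of all numbers $K^{\ell+Y}$, $\ell\in\mathbb Z$, that are smaller than $\alpha$. In both versions,

$$\mathbb E[\Phi(\alpha)]\le\rho\,\alpha. \tag{2}$$

In the first version this is a geometric series. In the second, the expectation equals $\int_{-\infty}^{\log_K\alpha}K^t\,dt$.

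**Lemma 3.** *Let $a:=(b-1)\sum_{i=0}^{m-1}\gamma^{-i}$. Algorithm R is $c$-robust for*

$$c=\rho\left(m\lambda KD+a+\frac a\lambda\right)+h^2K .$$

*Proof.* Fix a scenario $x$ and an admissible set $S$ of weight $W=W^*(x)$. Let $W_i$ be the weight of the jobs of $S$ with index in the $i$-th block. For each slot $z$ with $S\cap J(z)\ne\emptyset$, let $\ell(z)$ be the least $\ell$ with $\mu_zK^{\ell+Y}\ge w(S\cap J(z))$. Then $p(A(\ell(z),z))\ge p(S\cap J(z))$, and

$$K^{\ell+Y}<w(S\cap J(z))/\mu_z\qquad\text{for all }\ell<\ell(z). \tag{3}$$

Consider a job $j\in U(\pi,x)$ with label $(\ell,u)$. Decompose $J_{\ge s_j}$ as in Observation 1(a). We claim that some slot $z$ of this decomposition satisfies $S\cap J(z)\neq\emptyset$ and

$$(\ell,u)\le(\ell(z),z). \tag{4}$$

Otherwise the sets $A(\ell(z),z)$ of these slots all lie behind $j$. They are disjoint subsets of $J_{\ge s_j}$ with total processing time at least $p(S\cap J_{\ge s_j})$, contradicting Lemma 2(c).

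Fix such a $z$ for each $j$. We distinguish three cases. In each, we bound the total weight of all sets $A(\ell,u)$ that can occur.

*First case: $u$ is a block.* We have $\ell\le\ell(z)$ and $\mu_z\ge1/D$, so (3) gives $K^{\ell-1+Y}<DW$. There are $m$ blocks, so the total weight is at most $m\lambda K\,\Phi(DW)$.

*Second case: $u$ is a node and $\ell=\ell(z)$.* By (4) we have $u\le z$. Hence $z$ is a node, and it contains $s_j$. Since $u$ contains $d(j)\ge s_j$, it does not lie entirely to the left of $z$. Observation 1(b) gives $u\supseteq z$, and so $\mu_u=\mu_z$. By (3), the weight of $A(\ell,u)$ is less than $K\,w(S\cap J(z))$.

Each node $z$ is contained in at most $h$ nodes $u$, and each job belongs to $J(z)$ for at most $h$ nodes $z$. The total weight is thus at most $h^2KW$.

*Third case: $u$ is a node and $\ell<\ell(z)$.* The multipliers of all nodes in blocks $i,\dots,m$ sum to at most $a\gamma^{-i}$. If $z$ is a block, then $K^{\ell+Y}<W/\lambda$ by (3). These sets have total weight at most $a\,\Phi(W/\lambda)$.

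If $z$ is a node of block $i$, then $K^{\ell+Y}<\gamma^iW_i$ by (3). Moreover, $u$ lies in one of the blocks $i,\dots,m$, because $d(j)\ge s_j\in z$. These sets have total weight at most $\sum_i a\gamma^{-i}\Phi(\gamma^iW_i)$.

Together,

$$w(U(\pi,x))\le m\lambda K\,\Phi(DW)+h^2KW+a\,\Phi(W/\lambda)+\sum_{i=1}^m a\gamma^{-i}\,\Phi(\gamma^iW_i).$$

The numbers $W_i$ sum to $W$ and do not depend on $Y$. Now apply (2) and Lemma 1. □

**Theorem 1.** *For every instance with $k$ distinct release dates, Algorithm R with suitable parameters produces*

*(a) a deterministic sequence that is $\min\{4k,\ (1+o(1))\,k/\ln k\}$-robust;*

*(b) a random sequence that is $\min\{ek,\ (4+o(1))\,k/\ln^2k\}$-robust.*

*Proof.* For $b=\gamma=\lambda=1$ we have $a=h=0$, and Lemma 3 gives $c=\rho Kk$. This is $4k$ in the deterministic version with $K=2$. It is $ek$ in the randomized version with $K=e$.

Now let $k$ be large and $L:=\ln k$. Let $\lambda:=L$, and let $b$ be the power of two in $[k/L^2,2k/L^2)$. Then $m\le L^2+1$ and $h=O(L)$. We choose $D>1$ below and set $\gamma:=D^{1/m}$. Since $\gamma-1\ge(\ln D)/m$ and $bm\le k+b$,

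$$a\le b\left(1+\frac1{\gamma-1}\right)\le b+\frac{k+b}{\ln D}.$$

For (a), choose $K:=L$ and $D:=k/L^6$. Then $\rho=1+o(1)$ and $a\le(1+o(1))k/L$. The terms $m\lambda KD$, $a/\lambda$, and $h^2K$ are all $O(k/L^2)$.

For (b), choose $K:=D:=\sqrt k/L^3$. Then $\rho=(2+o(1))/L$ and $a\le(2+o(1))k/L$. The terms $m\lambda KD$ and $a/\lambda$ are $O(k/L^2)$, and $h^2K=O(\sqrt k)$.

In both cases Lemma 3 gives the stated bound. □

Step 1 solves knapsack problems exactly. As in [6], this can be avoided.

**Theorem 2.** *For rational input and any $\varepsilon\in(0,1)$, the guarantees of Theorem 1 can be achieved up to a factor $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Let $\eta>0$. For a budget $Q$, discard the jobs heavier than $Q$, round the other weights down to multiples of $\eta Q/n$, and solve the rounded problem by dynamic programming, as in [4]. The resulting set has weight at most $(1+\eta)Q$. Its processing time is at least that of every set of weight at most $Q$. The proof of Lemma 3 uses only these two properties, so its bound grows by a factor at most $1+\eta$. Irrational budgets can first be rounded up at the same loss.

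There are $O(k)$ slots, and only $O(1+\log(k\,w(J)/\min_jw_j))$ values of $\ell$ can occur in labels. Finally, drawing $Y$ uniformly from $\{0,1/q,\dots,(q-1)/q\}$ gives

$$\mathbb E[\Phi(\alpha)]\le\frac{\alpha}{q(1-K^{-1/q})}\le \frac{K^{1/q}\alpha}{\ln K}.$$

It suffices to take $\eta=\Theta(\varepsilon)$ and a power of two $q=\Theta((\ln K)/\varepsilon)$. □

## 3 Lower bounds on the price of robustness

In this section consecutive release dates are $p(J)$ apart, and all scenarios satisfy $x_i\le p(J)$. The machine in the proof of Lemma 1 can then be chosen to have only the speeds 0 and 1.

Our two weighted instances contain an *anchor*, which is a very long job of weight 1 with index $k$. If many jobs are behind the anchor, the adversary makes all of them wait. If few are, it makes the anchor wait in place of a much lighter job. The next lemma covers both threats.

**Lemma 4.** *Let $\pi$ be $c$-robust, and let $g\in J_{\ge s}$. Let $V$ be the set of jobs in $J_{\ge s}$ that are behind the anchor. Then*

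$$\mathbb E\big[(1+w(V))\,\mathbf 1\{p(V)<p_g\}\big]\le c\,w_g .$$

*Proof.* For $i<s$, let $x_i$ be the total processing time of the jobs of index $i$. Let $x_i:=0$ for $s\le i<k$, and let $x_k:=p(J_{\ge s})-p_g$. Then $\{g\}$ is admissible.

Under any sequence, the jobs of index below $s$ complete in their own periods. A job $j\in J_{\ge s}$ remains incomplete exactly if $p(B_j\cap J_{\ge s})<p_g$. If $p(V)<p_g$, this holds for the anchor and for all jobs of $V$. Now apply Lemma 1. □

**Theorem 3.** *For each $k\ge2$ there is an instance with $k$ jobs and $k$ release dates on which no deterministic sequence is $c$-robust for any $c<(k-1)/\ln k-1$.*

*Proof.* Let $\kappa:=(k-1)/\ln k-1$, so that $0<\kappa\le k$. The anchor has processing time $2^k$. For $t=1,\dots,k-1$, job $t$ has index $k-t$, processing time $2^t$, and weight $w_t:=(1+1/\kappa)^{t-1}/\kappa$. Then $1+w_1+\dots+w_{t}=(1+1/\kappa)^{t}$. Let $\pi$ be $c$-robust.

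Suppose that some job is not behind the anchor, and let $t$ be the smallest such job. Apply Lemma 4 with $s=k-t$ and $g=t$. Here $V=\{1,\dots,t-1\}$ and $p(V)<p_t$. Hence $c\,w_t\ge(1+1/\kappa)^{t-1}=\kappa w_t$.

Otherwise, apply Lemma 4 with $s=1$ and with $g$ the anchor. This gives

$$c\ge(1+1/\kappa)^{k-1}\ge e^{(k-1)/(\kappa+1)}=k\ge\kappa. \qquad\square$$

For random sequences we need an elementary inequality.

**Lemma 5.** *If $\nu$ is a measure of total mass $P$ on $[0,\theta]$, then*

$$\frac12\iint e^{-|\alpha-\alpha'|}\,d\nu(\alpha)\,d\nu(\alpha')\ge \frac{P^2}{\theta+2}.$$

*Proof.* Let $F(s):=\int_{[0,s]}e^{\alpha-s}\,d\nu(\alpha)$. Exchanging integrals shows that $\int_0^\infty F=P$ and that $\int_0^\infty F^2$ equals the left-hand side. For $s\ge\theta$ we have $F(s)=F(\theta)e^{\theta-s}$. By the Cauchy–Schwarz inequality,

$$P^2=\Big(\int_0^\theta F+F(\theta)\Big)^2\le(\theta+2)\Big(\int_0^\theta F^2+\tfrac12F(\theta)^2\Big)=(\theta+2)\int_0^\infty F^2. \qquad\square$$

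**Theorem 4.** *There are instances with $k$ release dates on which every $c$-robust random sequence has $c\ge(4-o(1))\,k/\ln^2k$.*

*Proof.* Besides the anchor, there are groups $t=1,\dots,k-1$. Group $t$ has index $k-t$ and consists of $k^2$ jobs with weights $1/k^2,2/k^2,\dots,1$. The processing times are distinct powers of two. They increase with $t$ and, within a group, with the weight. The anchor is the longest job. Thus every job is longer than all shorter jobs together.

Let $\pi$ be $c$-robust. We may assume $c\le k$. Let $y_t$ be the total weight of the jobs of group $t$ that are behind the anchor. Let $Z_t:=1+y_1+\dots+y_t$, with $Z_0=1$. Lemma 4, with $s=1$ and $g$ the anchor, gives $\mathbb E[Z_{k-1}]\le c$. We claim that also

$$\mathbb E[Z_{t-1}\mathbf 1\{y_t\le y\}]\le c\,(y+k^{-2})\qquad\text{for all } y\ge0. \tag{5}$$

For $y\ge1$ this follows from $\mathbb E[Z_{k-1}]\le c$. For $y<1$, let $g$ be the lightest job of group $t$ with $w_g>y$. If $y_t\le y$, then all jobs of groups $1,\dots,t$ that are behind the anchor are shorter than $g$. So Lemma 4 with $s=k-t$ gives (5).

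Inequality (5) forces $Z_t$ to grow. We measure this growth through a window that slides along the logarithmic scale. Let

$$L:=\ln k,\qquad \omega:=\sqrt L,\qquad \delta:=\frac{L+2\omega}{k-1},\qquad \xi_t:=\ln Z_t+\omega-\delta t,$$

and let $\psi_t:=\min\{\max\{\xi_t,0\},\omega\}$. Then $\psi_0=\omega$. By Markov's inequality, $\xi_{k-1}=\ln Z_{k-1}-L-\omega$ is positive with probability at most $e^{-\omega}$. Therefore

$$\mathbb E[\psi_0-\psi_{k-1}]\ge\omega(1-e^{-\omega}). \tag{6}$$

We now bound the decrease in one step $t$. Write $Z,\xi,y$ for $Z_{t-1},\xi_{t-1},y_t$. Let $\Delta:=\ln(1+y/Z)\ge 0$, so that $\xi_t=\xi+\Delta-\delta$. Let $\theta:=\omega+\delta$, let $\mathcal E$ be the event that $\Delta<\delta$ and $0<\xi<\theta$, and let $P$ be its probability.

Outside $\mathcal E$ we have $\psi_t\ge\psi_{t-1}$. On $\mathcal E$ we have $\psi_{t-1}-\psi_t\le\delta-\Delta$ and $y/Z=e^\Delta-1\le e^\delta\Delta$.

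Take an independent copy of $\pi$, and mark its quantities with primes. Then

$$\begin{aligned}
c\,\mathbb E\Big[\frac{y+k^{-2}}Z\,\mathbf 1_{\mathcal E}\Big]
&\ge\mathbb E\Big[\frac{Z'}Z\,\mathbf 1\{y'\le y\}\,\mathbf 1_{\mathcal E\cap\mathcal E'}\Big]\\
&\ge\frac12\,\mathbb E\big[e^{-|\xi-\xi'|}\,\mathbf 1_{\mathcal E\cap\mathcal E'}\big]\ \ge\ \frac{P^2}{\theta+2}.
\end{aligned}$$

The first inequality is (5), applied to the copy. The second uses $Z'/Z\ge e^{-|\xi-\xi'|}$ and the symmetry between the two copies. The third is Lemma 5. Since $Z\ge1$, it follows that

$$\mathbb E[\psi_{t-1}-\psi_t]\le\delta P-\frac{e^{-\delta}P^2}{c(\theta+2)}+k^{-2}\le\frac{e^\delta c\,(\theta+2)\,\delta^2}4+k^{-2},$$

where the last step maximizes over $P$. Summing over $t$ and using (6), we obtain

$$\omega(1-e^{-\omega})\le\frac{e^\delta c\,(\omega+\delta+2)(L+2\omega)^2}{4(k-1)}+\frac1k .$$

As $k\to\infty$, we have $\delta\to0$, $\omega\to\infty$, and $\omega/L\to0$. Hence $c\ge(4-o(1))k/L^2$. □

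For equal weights we use jobs whose sizes decrease geometrically with the release date, as do Epstein et al. [3]. Their analysis rests on monotone subsequences. We use the Cartesian tree [9] of the sequence instead, which removes the factor $\log\log n$ and also covers randomization.

**Theorem 5.** *For each $k$ there is an instance with $k$ jobs of weight 1 and $k$ release dates on which every $c$-robust deterministic or random sequence has $c\ge\log_2(k+1)-1$.*

*Proof.* Job $j=1,\dots,k$ has index $j$ and $p_j:=(k+1)^{k-j}$. For a job $i$, let $\sigma:=p_i/k$, so that $\sum_{j>i}p_j<\sigma$. In *scenario $i$* we set $x_j:=p_j-\sigma$ for $j\le i$ and $x_j:=p_j$ for $j>i$. Then $\{i\}$ is admissible.

Given $\pi$, build a binary tree as follows. The root is the last job of $\pi$. Its two subtrees are built recursively from the jobs of smaller and of larger index. We count $i$ among its own ancestors. An ancestor $j$ of $i$ is behind all other jobs in the closed interval between $j$ and $i$. We show that it remains incomplete in scenario $i$.

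Let $j\le i$, and suppose that $j$ completes in period $t$. Then all jobs $j,\dots,\min\{t,i\}$ are completed using only periods $j,\dots,t$. But $x_j+\dots+x_t$ is less than their total processing time. This is immediate for $t\le i$, and it follows from $\sum_{j'>i}p_{j'}<\sigma$ for $t>i$. In particular, $i$ itself never completes. An ancestor $j>i$ is behind $i$ and released after it, so it is never started.

In a binary tree on $k$ vertices, the numbers of ancestors sum to at least $(k+1)\log_2(k+1)-k$. This is the standard bound on the path length [5]. So for some $i$ the expected number of ancestors is at least $\log_2(k+1)-1$, and Lemma 1 concludes the proof. □

## 4 The unweighted problem

In this section all weights are 1. For $k=1$ it is optimal to put long jobs at the end of the sequence. With release dates, this order may leave many almost finished jobs, as in the instance of Theorem 5. We therefore rank each job by the size of the job that beats it in a knockout tournament. The tournament is the one familiar from tree selection sorting [5].

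Fix a strict total order $\succ$ on the jobs that refines the order by processing time. The words *larger* and *smaller* refer to $\succ$. Let $h:=\lceil\log_2k\rceil$, and consider the dyadic intervals of $\{1,\dots,2^h\}$. A job *lies in* an interval if its index does.

**Algorithm T:**

1. For each job $j$ except the largest, let $I(j)$ be the shortest dyadic interval in which both $j$ and some larger job lie.
2. If $|I(j)|=1$, the *parent* $g(j)$ is the next larger job with the same index as $j$. Otherwise, $g(j)$ is the largest job in $I(j)$.
3. Put the largest job at the end of the sequence. Fill the remaining positions from back to front in decreasing order of the parents. Among jobs with the same parent, proceed in decreasing order of $|I(j)|$.

If $|I(j)|\ge2$, then $j$ is the smaller of the two jobs that are largest in the two halves of $I(j)$. Thus $I(j)$ determines $j$. If $|I(j)|=1$, then $g(j)$ determines $j$ among all such jobs. In particular, Step 3 leaves no ties. The algorithm can be implemented in time $O(n\log n)$.

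**Lemma 6.** *Let $j$ be any job except the largest.*

*(a) Every job $y\succeq g(j)$ is behind $j$.*

*(b) Suppose that $|I(j)|\ge2$ and that some job to the right of $I(j)$ is smaller than $g(j)$. Then the largest such job $y$ is behind $j$.*

*Proof.* In (a), either $y$ is the largest job or $g(y)\succ y\succeq g(j)$.

In (b), suppose first that $g(y)$ lies to the right of $I(j)$. Then $g(y)\succ g(j)$ by the maximality of $y$. Otherwise $I(y)$ contains the last index of $I(j)$ and a later one, so $I(y)\supsetneq I(j)$. Then $g(y)\succeq g(j)$, and in case of equality the longer interval puts $y$ behind $j$. □

Now fix a scenario and an admissible set $S$. Let $U$ be the set of incomplete jobs, and use $N$ and $s_j$ as in Lemma 2. Let $\beta(s)$ be the largest processing time in $(S\setminus N)\cap J_{\ge s}$, or 0 if this set is empty. We call a job $y$ *big* if $y\in N$ and there is a $j\in U$ with $s_j\le d(y)$ and $p_y\ge\beta(s_j)$. The index $s_j$ is then a *witness* for $y$.

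**Lemma 7.** *There are at most $|S|$ big jobs.*

*Proof.* At most $|S\cap N|$ big jobs belong to $S$. Let $y_1,\dots,y_q$ be the other big jobs, with witnesses $\sigma_1\ge\dots\ge\sigma_q$. Lemma 2(b) gives

$$p_{y_1}+\dots+p_{y_i}\le p\big((N\setminus S)\cap J_{\ge\sigma_i}\big)\le p\big((S\setminus N)\cap J_{\ge\sigma_i}\big).$$

Lay out $y_1,\dots,y_q$ on the half-line $[0,\infty)$ as consecutive segments whose lengths are their processing times. Do the same with $S\setminus N$, in non-increasing order of index. By the inequality above, the segment of $y_i$ is covered by segments of jobs in $(S\setminus N)\cap J_{\ge\sigma_i}$. None of these is longer than $y_i$. Integrating the reciprocal of the segment length in both layouts gives $q\le|S\setminus N|$. □

**Theorem 6.** *For every instance with equal weights and $k$ distinct release dates, Algorithm T produces a $(4\lceil\log_2k\rceil+2)$-robust sequence.*

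*Proof.* By Lemma 1 it suffices to show $|U|\le(4h+2)|S|$. We may assume $S\neq\emptyset$. Let $U'$ be $U$ without the largest job of the instance. For $j\in U'$, Lemmas 6(a) and 2(a) show that

$$\text{every job } y\in J_{\ge s_j}\text{ with } y\succeq g(j)\text{ is untouched.} \tag{7}$$

Consequently $p_{g(j)}\ge\beta(s_j)$, and $g(j)$ is big whenever $s_j\le d(g(j))$. In particular, the jobs $j\in U'$ with $|I(j)|=1$ have distinct big parents. There are at most $|S|$ such jobs, by Lemma 7.

The other jobs of $U'$ have distinct intervals $I(j)$. Consider the inclusion-minimal ones among these intervals, which are pairwise disjoint. Each of the intervals contains a minimal one, and each minimal one is contained in at most $h$ of them. We show that there are at most $4|S|$ minimal intervals. This gives $|U|\le1+|S|+4h|S|$, as required.

At most $|S|$ minimal intervals $I(j)$ have a big parent $g(j)$, since these parents are distinct. Let $I(j_1),\dots,I(j_q)$ be the remaining minimal intervals, from left to right. Write $g_i:=g(j_i)$ and $\sigma_i:=s_{j_i}$. Since $g_i$ is not big, we have $d(g_i)<\sigma_i\le d(j_i)$. Hence $\sigma_i\in I(j_i)$ and $\sigma_1<\dots<\sigma_q$.

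The sets $S\cap J_{\ge\sigma_i}$ are nested, and they are nonempty by Lemma 2(c). Grouping equal sets therefore splits $1,\dots,q$ into at most $|S|$ *runs* of consecutive numbers. Within a run, $\beta(\sigma_i)$ is constant.

Let $i$ not be the first number of its run. Then $g_i\notin N$, for otherwise $g_i$ would be big with witness $\sigma_{i-1}$. By (7), this implies

$$g_i\prec g_{i'}\qquad\text{for all } i'<i. \tag{8}$$

Now let $i$ be *interior*, that is, neither first nor last in its run. By (8), $g_{i+1}\prec g_i$. So there is a largest job $y_i$ to the right of $I(j_i)$ that is smaller than $g_i$, and

$$g_{i+1}\preceq y_i\prec g_i .$$

By Lemmas 6(b) and 2(a), $y_i$ is untouched. Moreover, $p_{y_i}\ge p_{g_{i+1}}\ge\beta(\sigma_{i+1})=\beta(\sigma_i)$. Hence $y_i$ is big with witness $\sigma_i$.

For interior numbers $i<i'$, (8) gives $y_{i'}\prec g_{i'}\preceq g_{i+1}\preceq y_i$. Thus the jobs $y_i$ are distinct, and by Lemma 7 at most $|S|$ numbers are interior. At most $2|S|$ numbers are first or last in a run. Therefore $q\le3|S|$, and there are at most $4|S|$ minimal intervals. □

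Together with Theorem 5, this determines the order of growth for equal weights. The leading constant remains open.

**Corollary 1.** *For equal weights, the price of robustness is $\Theta(\log k)$ for $k\ge2$ release dates and $\Theta(\log n)$ for $n\ge2$ jobs. This holds for deterministic and for random sequences.*
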